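# Optimal Coverage Error for Spectral Risk Measures with Left Truncated and Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductibles and policy limits make insurance losses left truncated and right censored. We determine how accurately a confidence bound of root-$n$ length can cover a spectral risk measure from such data. The losses have a tail of exponential or Pareto type, and the answer depends on an index $p>2$ computed from the tails of the losses and the limits. With the usual observations, the minimax coverage error has the exact order $n^{1/p-1/2}(\log n)^{1/p-1}$. This is always larger than $n^{-1/2}$, so no method, bootstrap or otherwise, is second order accurate. The failure also occurs at a generic fixed distribution. If the policy limit is recorded for the claims that do not reach it as well, the exact order becomes $n^{1-p/2}$, and second order accuracy is possible exactly when $p>3$. Thus data that leave the likelihood for the loss distribution unchanged multiply the exponent of accuracy by $p$. The lower bounds hold for every bounded spectrum, and the upper bounds for every smooth spectrum, including the exponential one.

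## 1 Introduction

An insurer does not hear of a loss below the deductible, and sees a loss above the policy limit only as that limit. Claims data are therefore left truncated and right censored (LTRC). Premiums and reserves nevertheless depend on the whole loss distribution, often through a spectral risk measure (SRM).

**Definition 1** (Acerbi 2002). Let $\phi$ be an admissible risk spectrum (see Appendix A), and let a positive loss have distribution function $F=1-\bar F$. Its SRM is
$$M_\phi=M(F)=\int_0^1\phi(u)F^{-1}(u)\,du=\int_0^\infty g(\bar F(x))\,dx,\qquad g(s)=\int_0^s\phi(1-u)\,du .$$

Examples are the mean, expected shortfall, and the exponential SRM of Cotter and Dowd (2006). A reserve that allows for estimation error is an upper confidence bound for $M_\phi$. Such a bound is second order accurate if its coverage differs from the nominal level by $o(n^{-1/2})$.

Nonparametric inference for LTRC data rests on the product limit (PL) estimator (Kaplan and Meier 1958; Tsai et al. 1987). Its higher order theory is well developed on intervals that stop short of the upper end of the data. Edgeworth expansions and bootstrap approximations were obtained there by Babu (1991), Chang (1991), Chen and Lo (1996), Gross and Lai (1996) and Wang and Jing (2006). On the whole line, Gill (1983) and Stute (1995) proved central limit theorems under censoring, and Stute (1994) showed that the bias of a Kaplan–Meier integral can decay slowly.

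Biswas and Sen (2024) proposed the PL plug-in estimator of $M_\phi$. They stated an Edgeworth expansion for it and concluded that the bootstrap has coverage error $o(n^{-1/2})$. Their argument uses representations that are valid up to a point $b$ below the upper endpoint. An admissible spectrum is non-decreasing, however, so it always gives weight to the quantiles beyond $b$. Their simulated coverage also deteriorates as the weight moves into the tail. This leaves open whether second order accuracy can be had for an SRM by any method.

For complete data, coverage error has been studied uniformly over classes of distributions by Hall and Jing (1995) and Calonico et al. (2022). Conservative intervals of efficient length were given by Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026). We know of no earlier determination of the optimal coverage error for LTRC data.

The objective of this paper is to find that error. It turns out to depend on whether the limits of the uncensored claims are recorded, although these carry no likelihood information about $F$. Robins and Ritov (1997) found a related failure of likelihood methods, caused by high dimensional covariates. Here there are no covariates, and the effect is invisible at first order.

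Section 2 gives the model and the estimator. Section 3 states the accuracy of the estimator, the matching lower bounds, and the consequences for the bootstrap. Section 4 evaluates the rates for two severity models, and Section 5 concludes. The proofs are in the Appendix.

## 2 Proposed estimator

### 2.1 Model

Let the loss $X$, the deductible $T$ and the limit $S$ be independent, with distribution functions $F$, $G$ and $L$. We assume that $F$ and $L$ are continuous and that $F(0)=L(0)=0$. Put $Y=X\wedge S$, $\delta=I(X\le S)$ and $\alpha=P(T\le Y)$. We observe $n$ independent claims drawn conditionally on $T\le Y$, in one of two forms.

**Standard record:** each claim gives $(T,Y,\delta)$.

**Full record:** each claim gives $(T,S,Y,\delta)$.

Write $\Lambda=-\log\bar F$ and $C(x)=\alpha^{-1}G(x)\bar F(x)\bar L(x)$. With $R(x)=\sum_iI(T_i\le x\le Y_i)$, the PL estimator is
$$1-\widehat F(x)=\prod_{Y_i\le x}\{1-\delta_i/R(Y_i)\}.$$
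The influence function of the PL plug-in estimator of $M_\phi$ has variance
$$\sigma^2=\int_0^\infty \frac{h^2}{C}\,d\Lambda,\qquad h(x)=\int_x^\infty g'(\bar F(y))\bar F(y)\,dy .$$

Fix $\gamma\ge0$, $\kappa>0$ and $A>1$. Let $\rho(x)=(1+\gamma x)^{-1/\gamma}$, read as $e^{-x}$ when $\gamma=0$. Let $\mathcal P$ be the class of triples $P=(F,G,L)$ that satisfy Assumption 1.

*Assumption 1:* $G(0)\ge A^{-1}$, and on $[0,\infty)$ we have $A^{-1}\rho\le\bar F\le A\rho$ and $\bar L\ge A^{-1}\rho^\kappa$.

*Assumption 2:* $p:=(1+\kappa)/(\gamma+\kappa)>2$.

Assumption 2 is in force throughout. It is exactly the condition for $\sigma^2$ to be finite on all of $\mathcal P$. Put $\beta=1-1/p\in(1/2,1)$, and for $v\ge1$ define $t_v$ by $\rho(t_v)^{1+\kappa}=1/v$.

### 2.2 Construction

Suppose that $\phi\in C^\infty[0,1]$, and fix $0<\epsilon<1/2$. Put
$$\eta=\frac{\beta-1/2}{11},\qquad m=\lfloor n^{1-\eta}\rfloor,\qquad r=\Big\lfloor\frac{(1-\epsilon)n}{m}\Big\rfloor,\qquad 
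v=\begin{cases}n^{1-2\eta}&\text{standard record},\\ n^{p/2}&\text{full record}.\end{cases}$$
A large constant $x_0$ and a small constant $\omega_0$ are fixed in Lemmas 2 and 3.

**Step 1: nearly unbiased block estimates.** For a subsample let $J(x)=1-\widehat F(x)$. With the full record and $x>x_0$, use instead the reduced sample estimator of Kaplan and Meier (1958),
$$J(x)=\frac{\#\{i:T_i\le0,\ Y_i>x\}}{\#\{i:T_i\le0,\ S_i>x\}},\qquad 0/0=0. \tag{1}$$
Form $r$ disjoint blocks of $m$ claims. Split each block into $\ell=\lceil2p\rceil+1$ parts, numbered $0,\dots,\ell-1$. Part 1 has $\lceil(1-\epsilon)m\rceil$ claims, and the others share the rest as equally as possible. With $J_i$ computed from part $i$, set
$$W=\int_0^{t_v}\sum_{j=0}^{\ell-1}\frac{g^{(j)}(J_0(x))}{j!}\prod_{i=1}^j\{J_i(x)-J_0(x)\}\,dx. \tag{2}$$
This gives i.i.d. variables $W_1,\dots,W_r$. Taylor estimators with independent factors of this kind are used by Koltchinskii and Li (2023).

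**Step 2: a Gaussian pivot.** Let $\zeta=\epsilon/4$, $r_0=\lceil\zeta r\rceil$ and $\lambda=(1-2\zeta)r$. Call $W_1,\dots,W_{r_0}$ the pilot, and let $\mu_0$ and $s_0^2$ be its empirical mean and variance. Put $\tau=(1+\zeta)s_0/\sqrt\lambda$, with $\tau=1$ if $s_0=0$. Let
$$w_j=(W_{r_0+j}-\mu_0)/(\lambda\tau),$$
replaced by $0$ when its absolute value exceeds $\omega_0$. Draw independently a Poisson($\lambda$) variable $N$ and a uniform variable $\Upsilon$ on $(0,1)$. With $\Phi$ the standard normal distribution function, set
$$H(z)=\prod_{j=1}^N\Big(1-w_j\frac d{dz}\Big)\Phi(z),\qquad Z=\mu_0+\tau\inf\{z:H(z)\ge\Upsilon\}. \tag{3}$$
If $N>r-r_0$, set $Z=\mu_0$. This step combines the Poisson estimator of an exponential (see Beskos et al. 2006) with sampling from a nearly positive signed kernel (compare Lou et al. 2024).

**Step 3: the tail.** With the full record put $V=0$. With the standard record put $t=t_v$, $t'=t_{n\log n}$, $\nu=\epsilon n/4$ and $k=\lceil\eta\log n\rceil$. With $\mathsf T_k$ the Chebyshev polynomial, define
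$$Q(y)=\frac{y\{1-\mathsf T_k(2y-1)\}}{2k^2(1-y)}=\sum_{j=1}^kc_jy^j,\qquad \Omega(u)=\sum_{j=1}^kc_jI(u\le j/k).$$

Take two unused groups of $\lfloor\epsilon n/2\rfloor$ claims. Compute $\widehat F(t)$ from the first. Let the claims of the second arrive at the successive points of an independent unit rate Poisson process, and keep those with $T\le0$ and $Y>t$. Call a kept claim a *new maximum* if its $Y$ exceeds that of every earlier kept claim.

For $x>t$, let $\Theta_x$ be the first arrival time of a kept claim with $Y>x$. Let $\mathcal A_x$ be the event that every new maximum with $Y\le x$ is censored. Set
$$V=\phi(1)\{1-\widehat F(t)\}\int_t^{t'}I(\mathcal A_x)\,\Omega(\Theta_x/\nu)\,dx. \tag{4}$$
Only arrivals up to time $\nu$ matter in (4). If the group is exhausted before then, set $V=0$. The use of Chebyshev weights to reach an effective sample size $n\log n$ comes from the estimation of unseen species (Wu and Yang 2019).

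The proposed estimator is $\widetilde M=Z+V$, with standard error $\tau$.

## 3 Distribution of the estimator and its optimality

Define
$$\psi_n=\begin{cases}n^{1/p-1/2}(\log n)^{1/p-1}&\text{standard record},\\ n^{1-p/2}&\text{full record}.\end{cases}$$
Fix a level $a\in(0,1)$. An upper confidence bound $U_n$ is any real statistic, possibly randomized. Its coverage error is
$$\operatorname{err}_n(P)=|P(M_\phi\le U_n)-a| .$$
We say that $U_n$ has *root-$n$ length* on $\mathcal P$ if
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(\sqrt n\,|U_n-M_\phi|>K)=0 .$$
Some such restriction is needed, since a coin toss between a very large and a very small number has exact coverage.

### 3.1 Normal approximation

**Theorem 1.** *Let $\phi\in C^\infty[0,1]$ be admissible. For either record,*
$$\sup_{P\in\mathcal P}\sup_y\Big|P\Big(\frac{\widetilde M-M_\phi}{\tau}\le y\Big)-\Phi(y)\Big|=O(\psi_n),$$
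*and $\inf_{P\in\mathcal P}P\{\sigma\le\sqrt n\,\tau\le(1+\epsilon)^3\sigma\}\to1$.*

**Proof:** See Appendix C.

Hence $\widetilde M+\tau\Phi^{-1}(a)$ has root-$n$ length and coverage error $O(\psi_n)$. By the choice of $\epsilon$, its standard error can be brought arbitrarily close to that of the PL estimator.

### 3.2 Lower bound

**Theorem 2.** *Let $\phi$ be admissible and bounded. For either record, every $U_n$ of root-$n$ length on $\mathcal P$ satisfies*
$$\liminf_{n\to\infty}\ \psi_n^{-1}\sup_{P\in\mathcal P}\operatorname{err}_n(P)>0 .$$

**Proof:** See Appendix C.

Theorems 1 and 2 identify $\psi_n$ as the exact order of the minimax coverage error. With the standard record, second order accuracy is impossible for every $p$. With the full record, it is possible if and only if $p>3$.

**Remark 1.** Given $(T,Y,\delta)$ with $\delta=1$, the limit has law $L$ conditioned to exceed $Y$, which does not involve $F$. The two records therefore give the same likelihood for $F$. A method that uses only this likelihood is held to the slower rate even when all limits are available.

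**Remark 2.** If $L$ is known, the missing limits can be simulated, and the faster rate is attained from the standard record. The proof of Theorem 2 for the full record keeps $G$ and $L$ fixed. In order of magnitude, recording the limits is thus worth exactly as much as knowing their distribution.

### 3.3 Edgeworth expansion and bootstrap approximation

Second order accuracy is usually asserted at each fixed distribution, without uniformity. The next theorem excludes this weaker property too.

Fix $G$ with $G(0)>0$. Let $\mathcal Q$ consist of the pairs $(F,L)$ for which $\bar F/\rho$ and $\bar L/\rho^\kappa$ have finite positive limits at infinity. With $\|\cdot\|$ the total variation norm, $\mathcal Q$ is complete under the metric
$$\|F-F'\|+\|L-L'\|+\sup|\log(\bar F/\bar F')|+\sup|\log(\bar L/\bar L')| .$$

**Theorem 3.** *Let $\phi$ be admissible and bounded. Let $U_n$ be based on the standard record, with $U_n-M_\phi=O_P(n^{-1/2})$ at each point of $\mathcal Q$. Then, on a residual subset of $\mathcal Q$,*
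$$\limsup_{n\to\infty}n^s\operatorname{err}_n(P)=\infty\qquad\text{for every }s>\tfrac12-\tfrac1p .$$

**Proof:** See Appendix C.

The exponent is sharp. Each point of $\mathcal Q$ lies in $\mathcal P$ for some $A$, and with the standard record $\widetilde M$ and $\tau$ do not depend on $A$.

**Corollary 1.** *Let $\phi$ be admissible and bounded. Let $\widehat M$, $\widehat\sigma>0$ and $\widehat q$ be statistics of the standard record such that $\sqrt n(\widehat M-M_\phi)$, $\widehat\sigma$ and $\widehat q$ are $O_P(1)$ at each point of $\mathcal Q$. On a residual subset of $\mathcal Q$, neither of the following is $O(n^{-1/2})$:*

1. *the coverage error of $\widehat M+\widehat q\,\widehat\sigma/\sqrt n$;*
2. *the Kolmogorov distance between the law of $\sqrt n(\widehat M-M_\phi)/\widehat\sigma$ and $\Phi$.*

**Proof:** Apply Theorem 3 with the critical values $\widehat q$ and $\Phi^{-1}(a)$. ∎

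Part 1 covers critical values from every consistent bootstrap, iterated or not. Part 2 excludes a one-term Edgeworth expansion in $n^{-1/2}$ for every Studentized estimator. All points of $\mathcal Q$ satisfy the two numbered assumptions of Biswas and Sen (2024). Their coverage statement therefore cannot hold throughout $\mathcal Q$ once the quantiles beyond $b$ are included, and no change of estimator can repair it.

## 4 Two severity models

After a change of location and scale, the results apply to tails of the following two types.

1. **Shifted exponential distribution.** If losses and limits have exponential tails with scales $\theta$ and $\theta_L$, then $\gamma=0$ and $\kappa=\theta/\theta_L$. Here $1/p$ is the proportion of large claims that are censored.
2. **Pareto I distribution.** If losses and limits have Pareto tails with shapes $a_1$ and $a_2$, then $\gamma=1/a_1$, $\kappa=a_2/a_1$ and $p=(a_1+a_2)/(1+a_2)$.

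**Table 1.** Order of the minimax coverage error.

| Tails | $p$ | Standard record | Full record |
|---|---|---|---|
| Exponential, 10% censored | 10 | $n^{-2/5}(\log n)^{-9/10}$ | $n^{-4}$ |
| Exponential, 20% censored | 5 | $n^{-3/10}(\log n)^{-4/5}$ | $n^{-3/2}$ |
| Pareto, $a_1=7$, $a_2=1$ | 4 | $n^{-1/4}(\log n)^{-3/4}$ | $n^{-1}$ |
| Pareto, $a_1=4$, $a_2=1$ | 5/2 | $n^{-1/10}(\log n)^{-3/5}$ | $n^{-1/4}$ |

These orders refer to the nonparametric classes $\mathcal P$, in which only the size of the tails is specified.

## 5 Concluding remarks

Every SRM gives weight to the range in which the risk sets run out. This can leave root-$n$ estimation intact while limiting the accuracy of every confidence bound. We have found that limit, and shown that it improves sharply when the policy limit of each claim is used. Insurers ordinarily hold this information, but the PL estimator discards it.

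The estimator of Section 2 was built to establish the rates. It is randomized and uses the constants of the class, and we make no claim about its behaviour in small samples. For expected shortfall, whose spectrum is not smooth, only the lower bounds are proved. Finally, the results concern each endpoint of a confidence interval. The errors at the two endpoints may partly cancel in the two-sided coverage.

## Appendix A Some definitions

**Definition 2.** An admissible risk spectrum is a non-negative, non-decreasing function on $[0,1]$ with integral one.

**Definition 3.** A subset of a complete metric space is residual if its complement is a countable union of nowhere dense sets. By Baire's theorem it is dense.

We write $\lesssim$ for an inequality up to a constant that depends neither on $n$ nor on $P\in\mathcal P$. A term is $O(n^{-\infty})$ if it is $O(n^{-b})$ for every $b$. Since $\rho'=-\rho^{1+\gamma}$,
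$$\int_{t_v}^\infty\rho^b=\frac{v^{(\gamma-b)/(1+\kappa)}}{b-\gamma}\ \ (b>\gamma),\qquad
\int_0^{t_v}\rho^b\le\frac{v^{(\gamma-b)/(1+\kappa)}}{\gamma-b}\ \ (b<\gamma), \tag{5}$$
and $t_v\le v^{\gamma/(1+\kappa)}\log v$. In particular $\int_{t_v}^\infty\rho\asymp v^{-\beta}$.

Assumption 2 says that $(1-\kappa)/2>\gamma$. For bounded $\phi$, the derivative $g'$ is bounded and is at least $1/2$ near zero. Hence $h\asymp\rho^{1-\gamma}$. Since $\bar F^{1+\kappa}\lesssim C\le1$, it follows that $\sigma\asymp1$ on $\mathcal P$.

## Appendix B Theorems and lemmas used in the proofs

We use the inequalities of Rosenthal and Chernoff, and the following two results.

**Theorem A** (Resnick 1987, Proposition 4.1). *The successive strict maxima of an i.i.d. sequence with continuous survival function $\bar K$ form a Poisson process with mean measure $-d\log\bar K$.*

**Theorem B** (Steutel; see Sato 1999, Theorem 51.12). *Let $\xi:(0,\infty)\to[0,1]$ be measurable with $\int_0^1\xi(z)z^{-1}dz<\infty$. Then*
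$$s\mapsto\exp\Big\{-\int_0^\infty\frac{s\,\xi(z)}{z(z+s)}\,dz\Big\}$$
*is the Laplace transform of a mixture of exponential distributions and the point mass at zero.*

In Lemmas 1 and 2, $\phi$ is smooth.

**Lemma 1.** *Let $\widehat F$ be computed from $m$ claims, and fix $b>0$ and $q\ge2$. Uniformly over $\mathcal P$ and over $x$ with $m\rho(x)^{1+\kappa}\ge m^b$,*
$$E\widehat F(x)-F(x)=O(m^{-\infty}),\qquad\|\widehat F(x)-F(x)\|_q\lesssim m^{-1/2}\rho(x)^{(1-\kappa)/2}.$$
*For fixed $x_0$, uniformly over $\mathcal P$,*
$$mE\Big\{\int_0^{x_0}g'(\bar F)(\widehat F-F)\,dx\Big\}^2=\int_0^{x_0}\frac{\{h-h(x_0)\}^2}{C}\,d\Lambda+o(1). \tag{6}$$

**Proof:** Let $N_1$ count the uncensored claims. In the filtration generated by the $T_i$ and the claim histories, $N_1-\int R\,d\Lambda$ is a martingale (Andersen et al. 1993, Section III.3). Let $\chi(u)=I\{R(u)\ge mC(u)/2\}$, which is predictable. Then
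$$D(x)=e^{\int_0^x\chi\,d\Lambda}\prod_{u\le x}\Big(1-\frac{\chi\,\Delta N_1}{R}(u)\Big)=1-\int_0^xD_-\frac{\chi}{R}\,(dN_1-R\,d\Lambda)$$
is a martingale, bounded on compact intervals.

Both $\bar FD$ and $1-\widehat F$ lie in $[0,1]$, and they differ at $x$ by at most $\int_0^x(1-\chi)(dN_1+d\Lambda)$. As $R(u)$ is binomial, this integral has mean at most $(m+1)\Lambda(x)e^{-cm^b}=O(m^{-\infty})$. We may therefore replace $1-\widehat F$ by $\bar FD$ throughout. The first claim follows.

We may take $q$ even. For a suitable constant $K$,
$$\chi(u)/R(u)\le d(u):=K/\{m\bar F(u)^{1+\kappa}\},$$
and $d(x)\le1$ for large $m$. Let $y(u)=E\{D(u)-1\}^q$. Compensating the jumps and then applying Young's inequality gives, for $u\le x$,
$$y(u)\lesssim\int_0^uE\big\{|D-1|^{q-2}D^2d+D^qd^{\,q-1}\big\}\,d\Lambda\lesssim\int_0^u\frac{d(\cdot)}{d(x)}\{y+d(x)^{q/2}\}\,d\Lambda .$$
Since $\int_0^xd(\cdot)\,d\Lambda\le d(x)$, Gronwall's inequality gives $y(x)\lesssim d(x)^{q/2}$. This is the second claim.

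Finally, $\int_0^{x_0}g'(\bar F)\bar F(D-1)\,dx=\int_0^{x_0}\{h-h(x_0)\}\,dD$ has second moment
$$\int_0^{x_0}\{h-h(x_0)\}^2E(D^2\chi/R)\,d\Lambda .$$
Uniformly on $[0,x_0]$, $mC\chi/R$ is at most 2 and tends to 1 in probability, while $D\to1$ in $L^4$. This gives (6). ∎

**Lemma 2.** *Let $M_v=\int_0^{t_v}g(\bar F)\,dx$, and let $\mu$ and $s^2$ be the mean and variance of $W$ in (2). Fix an integer $q\ge4$ with $\eta(q-2)\ge p-2$. If $x_0$ is a large enough constant, then for large $n$, uniformly over $\mathcal P$,*
$$|\mu-M_v|\lesssim n^{-p/2},\qquad\sigma\le\sqrt m\,s\le(1+\epsilon)\sigma,\qquad r^{1-q/2}s^{-q}E|W-\mu|^q\lesssim n^{1-p/2}.$$

**Proof:** On $[0,t_v]$ we have $m\rho^\kappa\ge mv^{-1/p}\ge n^{1/4}$ for large $n$. We claim that on this interval, for each fixed $j\ge2$,
$$EJ_i-\bar F=O(n^{-\infty}),\qquad\|J_i-\bar F\|_j\lesssim b_j:=m^{-1/2}\rho^{(1-\kappa)/2}+\rho^{1/j}(m\rho^\kappa)^{1/j-1}. \tag{7}$$
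Where $J_i$ is the PL estimator, this follows from Lemma 1 with $b=\eta/2$. In (1), the denominator exceeds $cm\rho^\kappa$ outside an event of probability $O(n^{-\infty})$. Given the denominator, the numerator is binomial with success probability $\bar F(x)$, because claims with $T\le0$ are never truncated. Rosenthal's inequality now gives (7). For large $n$, the constant in the moment bound does not depend on $x_0$.

*Bias.* Given $J_0$, the integrand of (2) has mean
$$\sum_{j<\ell}g^{(j)}(J_0)(\bar F-J_0)^j/j!+O(n^{-\infty})=g(\bar F)+O(|J_0-\bar F|^\ell)+O(n^{-\infty}).$$
Moreover $\int_0^{t_v}b_\ell^\ell\lesssim m^{-\ell/2}+n^{-(\ell-1)/4}\lesssim n^{-p/2}$.

*Variance.* The integrand of (2) equals
$$g(\bar F)+g'(\bar F)(J_1-\bar F)+O\Big(\sum_i|J_i-\bar F|^2\Big).$$
We have $b_4^2\lesssim n^{-1/4}b_2$ and $\int_0^\infty b_2\lesssim m^{-1/2}$. By Minkowski's inequality, the last term contributes $o(m^{-1/2})$ in $L^2$. The linear term over $(x_0,t_v]$ contributes $O(m^{-1/2}\rho(x_0)^{(1-\kappa)/2-\gamma})$. The square root of the integral on the right of (6) differs from $\sigma$ by at most
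$$\Big[\int_0^\infty\min\{h,h(x_0)\}^2C^{-1}d\Lambda\Big]^{1/2}\lesssim\rho(x_0)^{(1-\kappa)/2-\gamma}.$$
Hence
$$\sqrt m\,s=(1-\epsilon)^{-1/2}\sigma+O(\rho(x_0)^{(1-\kappa)/2-\gamma})+o(1).$$
Since $1<(1-\epsilon)^{-1/2}<1+\epsilon$, a large $x_0$ gives the second claim.

*The $q$th moment.* As $q>p$, (5) and (7) give
$$\|W-\mu\|_q\lesssim\int_0^{t_v}b_q\lesssim m^{-1/2}+m^{1/q-1}v^{1/p-1/q}.$$
The required ratio is therefore $\lesssim r^{1-q/2}+n^{1-q/2}v^{q/p-1}$. Both terms are $O(n^{1-p/2})$, since $r\asymp n^\eta$ and $v\le n^{p/2}$. ∎

**Lemma 3.** *Let $q\ge4$ be an integer. Apply Step 2, with $\omega_0^2=\zeta/(2q)$, to any i.i.d. $W_1,\dots,W_r$ with mean $\mu$ and variance $s^2>0$. Put $\mathcal L=r^{1-q/2}s^{-q}E|W_1-\mu|^q$. There is an event $\mathcal G$, determined by the pilot, with $P(\mathcal G^c)\lesssim\mathcal L$, on which*
$$s\le\sqrt r\,\tau\le(1+\epsilon)s,\qquad\sup_z\Big|P(Z\le z\mid\text{pilot})-\Phi\Big(\frac{z-\mu}{\tau}\Big)\Big|\lesssim\mathcal L .$$
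*The constants depend only on $\epsilon$ and $q$.*

**Proof:** We may assume that $\mu=0$, $s=1$, and $\mathcal L$ is small. Since $\mathcal L\ge r^{1-q/2}$, $r$ is then large. Hölder's inequality gives $EW_1^4/r\le\mathcal L^{2/(q-2)}$.

*The pilot.* Let $\mathcal G=\{|\mu_0|\le b,\ |s_0^2-1|\le b\}$ for a small constant $b$. Rosenthal's inequality gives $E|\mu_0|^q\lesssim\mathcal L$. For $y_i=\min(W_i^2/r,1)$ it gives
$$E\Big|\sum_{i\le r_0}(y_i-Ey_i)\Big|^q\lesssim\mathcal L+\mathcal L^{q/(q-2)}.$$
This truncation alters the sum with probability at most $\mathcal L$, and its mean by at most $\mathcal L$. Hence $P(\mathcal G^c)\lesssim\mathcal L$.

From now on, condition on a pilot in $\mathcal G$. If $b$ is small, the bounds on $\tau$ hold, and
$$\lambda Ew_1^2\le1-\zeta,\qquad\lambda E|w_1|^q\lesssim\mathcal L,\qquad z_0:=\lambda Ew_1=-\mu_0/\tau+O(\mathcal L). \tag{8}$$
Extend the sequence $W_j$ indefinitely, so that $H$ is always defined.

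*The mean of $H$.* The Fourier–Stieltjes transform of $H$ is $e^{-u^2/2}\Pi(u)$, where $\Pi(u)=\prod_{j\le N}(1+iuw_j)$. Since $N$ is Poisson,
$$E\Pi(u)=e^{iuz_0},\qquad E|\Pi(u)-e^{iuz_0}|^2=e^{u^2\lambda Ew_1^2}-1\le e^{(1-\zeta)u^2}-1 .$$
The function $|u|^{-1}e^{-u^2/2}(e^{(1-\zeta)u^2}-1)^{1/2}$ is integrable. Fourier inversion therefore gives, uniformly in $z$,
$$EH(z)=\Phi(z-z_0),\qquad\|H(z)\|_2\lesssim1. \tag{9}$$

*An exceptional event.* Let $\Sigma=\sum_{j\le N}w_j^2$ and $\mathcal B=\{N>r-r_0\}\cup\{\Sigma>1-\zeta/2\}$. For a suitable constant $K$ we have $\lambda Ew_1^4\le\varkappa:=K\mathcal L^{2/(q-2)}<1$. For $\theta>0$,
$$Ee^{\theta(\Sigma-E\Sigma)}\le\exp(\varkappa\,\omega_0^{-4}e^{\theta\omega_0^2}).$$
Taking $e^{\theta\omega_0^2}=1/\varkappa$ gives $P(\Sigma>1-\zeta/2)\lesssim\varkappa^q\lesssim\mathcal L^2$. Also $P(N>r-r_0)\le e^{-cr}\lesssim\mathcal L^2$. By (9) and the Cauchy–Schwarz inequality,
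$$E[\{1+|H(z)|\}I(\mathcal B)]\lesssim\mathcal L. \tag{10}$$

*Near monotonicity.* Suppose that $\mathcal B$ does not occur, and let $\omega=\max_j|w_j|\le1$. After translation by $\sum_jw_j$, the transform of $H$ is $e^{-(1-\Sigma)u^2/2}e^{\Psi(u)}$, where
$$\Psi(u)=\sum_j\{\log(1+iuw_j)-iuw_j-u^2w_j^2/2\}.$$
For all real $u$ we have $\operatorname{Re}\Psi\le0$, $|\Psi|\le\omega|u|^3$, and
$$\Psi(u)=\sum_{l=3}^{q+1}\frac{(-1)^{l-1}(iu)^l}{l}\sum_jw_j^l+O(\omega^q|u|^{q+2}).$$
Insert this in $e^\Psi=\sum_{l<q}\Psi^l/l!+O(|\Psi|^q)$. We obtain a real polynomial $P_*$ with $P_*(0)=0$, coefficients $O(\omega)$ and degree at most $d=d(q)$, such that
$$|e^{\Psi(u)}-1-P_*(iu)|\lesssim\omega^q|u|(1+|u|)^d .$$

Recall that $1-\Sigma\ge\zeta/2$. By inversion, the translated $H$ is uniformly within $O(\omega^q)$ of the distribution function of the signed measure with transform $e^{-(1-\Sigma)u^2/2}\{1+P_*(iu)\}$. This measure has total mass one, and its density with respect to $N(0,1-\Sigma)$ is $1+O(\omega(1+|z|)^d)$. Since $(y-1)_+\le y^q$ for $y\ge0$, its negative part has mass $O(\omega^q)$. Thus $H$ is uniformly within $O(\omega^q)$ of a probability distribution function.

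Given $N$ and the $w_j$, the probability that $Z\le\mu_0+\tau z$ is therefore
$$\min\{1,\sup_{y\le z}H(y)\}=H(z)+O(\omega^q).$$
Now $E\omega^q\le\lambda E|w_1|^q$. Taking expectations and using (8)–(10) completes the proof. ∎

The next lemma is the reason that the tail can be extrapolated.

**Lemma 4.** *In Step 3 let the arrivals continue indefinitely, and put $C_0(x)=\alpha^{-1}G(0)\bar F(x)\bar L(x)$. Then $P(\mathcal A_x)=\bar F(x)/\bar F(t)$. Given $\mathcal A_x$, the law of $\Theta_x$ is a mixture of exponential laws with rates at least $C_0(x)$.*

**Proof:** Let $\Lambda_L=-\log\bar L$. By Theorem A, the values of the new maxima form a Poisson process on $(t,\infty)$ with mean measure $-d\log C_0=d\Lambda+d\Lambda_L$. Given these values, the indicators $\delta$ are independent, with success probabilities $d\Lambda/d(\Lambda+\Lambda_L)$. The uncensored and the censored maxima thus form independent Poisson processes with mean measures $d\Lambda$ and $d\Lambda_L$. This gives $P(\mathcal A_x)$. It also shows that conditioning on $\mathcal A_x$ does not change the law of the censored maxima.

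Given all the new maxima and their indicators, the waiting times are independent and exponential. The first has rate $C_0(t)$, and the one following a maximum at $y$ has rate $C_0(y)$. The variable $\Theta_x$ is the sum of the first waiting time and those following the maxima in $(t,x]$. Hence
$$E(e^{-s\Theta_x}\mid\mathcal A_x)=\frac{C_0(t)}{C_0(t)+s}\exp\Big\{-\int_t^x\frac{s}{C_0(y)+s}\,d\Lambda_L(y)\Big\}.$$

Since $d\Lambda_L\le-d\log C_0$, the image under $C_0$ of $d\Lambda_L$ on $(t,x]$ is $\xi(z)z^{-1}dz$ on $[C_0(x),C_0(t)]$, for some $0\le\xi\le1$. Extend $\xi$ by 0 to the left of this interval and by 1 to the right. The transform then has the form in Theorem B, and $\Theta_x>0$ almost surely.

Unconditionally $\Theta_x$ is exponential with rate $C_0(x)$, so
$$P(\Theta_x>u\mid\mathcal A_x)\le e^{-C_0(x)u}/P(\mathcal A_x).$$
Letting $u\to\infty$ excludes rates below $C_0(x)$ from the mixture. ∎

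The last two lemmas serve the lower bounds. Write $P_{F,L}$ for the law of one observed claim, with $G$ fixed. Product laws are understood to include any auxiliary randomization.

**Lemma 5.** *Let $P_\vartheta=(1-\vartheta)P_0+\vartheta P_1$, with $\|P_1-P_0\|\le\pi$. Let $k\ge2en\pi$ be a positive integer and let $0<\vartheta_0<1$. For every event $B$,*
$$|P_0^n(B)-a|\le\Big(\frac{1+\sqrt{\vartheta_0}}{1-\sqrt{\vartheta_0}}\Big)^k\Big\{\sup_{\vartheta_0\le\vartheta\le1}|P_\vartheta^n(B)-a|+\Big(\frac{en\pi}{k}\Big)^k\Big\}.$$

**Proof:** The function $P_\vartheta^n(B)-a$ is a polynomial in $\vartheta$. For $j\ge1$, its $j$th coefficient has absolute value at most $\binom nj\pi^j\le(en\pi/j)^j$. Deleting the terms with $j>k$ changes it by at most $(en\pi/k)^k$ on $[0,1]$, and not at all at zero. By Chebyshev's extremal property, a polynomial of degree $k$ bounded by 1 on $[\vartheta_0,1]$ is bounded at zero by $\mathsf T_k\{(1+\vartheta_0)/(1-\vartheta_0)\}$. This is at most the stated factor. ∎

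Given $F$ with $\bar F\asymp\rho$ and $0<\varepsilon<1/2$, define for $|u|\le1/2$ and $t>0$
$$\bar F_u=\bar F-u\min(F,\bar F),\qquad\bar F_{u,t}=\bar F_u\cdot\max\big[1-\varepsilon,\ \min\{1,\rho/\rho(t)\}\big].$$
These are continuous survival functions, and they agree on $[0,t]$. Both $M(F_u)$ and $M(F_{u,t})$ are strictly decreasing in $u$.

**Lemma 6.** *Let $\phi$ be bounded. For either record, let $L_n$ be such that $\sqrt n\{U_n-M(F)\}$ is tight under $P^n_{F,L_n}$. There are $c,K>0$ with the following property. If $\sqrt n\,v_n^{-\beta}\to0$ and $t=t_{v_n}$, then for all large $n$,*
$$P^n_{F_u,L_n}\{M(F_{u,t})\le U_n<M(F_u)\}\ge c\sqrt n\,v_n^{-\beta} \tag{11}$$
*for every $u$ in some non-degenerate subinterval of $[-Kn^{-1/2},Kn^{-1/2}]$.*

**Proof:** Recall that $g'$ is bounded and is at least $1/2$ near zero. Hence $u\mapsto M(F_u)$ is continuous, with difference quotients below a negative constant. Integrating over $\{\rho\le(1-\varepsilon)\rho(t)\}$ also gives, for large $n$ and some $c_1>0$,
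$$M(F_u)-M(F_{u,t})\ge2d,\qquad d=c_1v_n^{-\beta}.$$

We have $dF_u/dF=1\pm u$, with the sign changing at a median of $F$. It follows that $dP_{F_u,L_n}/dP_{F,L_n}=1+u'f$. Here $|u'|\le2|u|$, and $f$ is a centred function of the observation with $|f|\le2$ that does not depend on $u$. For a large constant $K_0$, the event
$$B=\Big\{\sqrt n\,|U_n-M(F)|\le K_0,\ \Big|\sum_{i\le n}f_i\Big|\le K_0\sqrt n\Big\}$$
has probability at least $1/2$ under $P^n_{F,L_n}$.

Cover the range of $U_n$ on $B$ by $O(1/(\sqrt n\,d))$ intervals of length $d$. For one of them, say $[y,y+d]$, the event $B\cap\{y\le U_n\le y+d\}$ has probability at least $c_2\sqrt n\,d$. Take any $u$ with $y+d<M(F_u)<y+2d$. Such $u$ form an interval and satisfy $|u|\le Kn^{-1/2}$, and for them $M(F_{u,t})\le y$. On $B$ the log likelihood ratio is at least $u'\sum_if_i-4nu'^2$, which is bounded below by a constant. This proves (11). ∎

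## Appendix C Proofs of results in Section 3

**Proof of Theorem 1:** Fix $q$ and $x_0$ as in Lemma 2, and $\omega_0$ as in Lemma 3. Then $\mathcal L\lesssim n^{1-p/2}\lesssim\psi_n$. On $\mathcal G$ we have $\sigma\le\sqrt n\,\tau\le(1+\epsilon)^3\sigma$ for large $n$, which proves the second assertion.

Write $\widetilde M-M_\phi=(Z-\mu)+\Delta$. The variable $\Delta=V+\mu-M_\phi$ is independent of Steps 1 and 2. On $\mathcal G$, Lemma 3 and a Taylor expansion of $\Phi$ give, uniformly in $y$,
$$\begin{aligned}P(\widetilde M-M_\phi\le y\tau\mid\text{pilot})&=E\{\Phi(y-\Delta/\tau)\mid\text{pilot}\}+O(\mathcal L)\\&=\Phi(y)+O(\sqrt n\,|E\Delta|+nE\Delta^2+\mathcal L).\end{aligned} \tag{12}$$

*Full record.* Here $\Delta$ is deterministic. By (5) and Lemma 2,
$$|\Delta|\lesssim v^{-\beta}+n^{-p/2}\lesssim n^{(1-p)/2},$$
so the error in (12) is $O(n^{1-p/2})$.

*Standard record.* The coefficients of $\mathsf T_k(2y-1)$ alternate in sign, so their absolute values sum to $|\mathsf T_k(-3)|\le6^k$. Division by $1-y$ replaces coefficients by their partial sums. Hence
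$$|\Omega|\le\sum_j|c_j|\le6^k\lesssim n^{2\eta}.$$
In particular $V$ is bounded by a power of $n$. The second group is exhausted with exponentially small probability, so we may let the arrivals continue indefinitely.

Since $\mathsf T_k'(1)=k^2$, we have $Q(1)=1$. Also $0\le Q(y)\le y/\{k^2(1-y)\}$ on $[0,1)$. If $\Theta$ is exponential with rate $z$, it follows that
$$0\le1-E\,\Omega(\Theta/\nu)=Q(e^{-z\nu/k})\le\frac1{k\nu z}.$$
Lemmas 1 and 4, together with (5), now give
$$\Big|EV-\phi(1)\int_t^{t'}\bar F\Big|\lesssim\int_t^{t'}\frac{\bar F}{k\nu C_0}+O(n^{-\infty})\lesssim\frac1{n\log n}\int_0^{t'}\rho^{-\kappa}\lesssim(n\log n)^{-\beta}.$$

Next, $g(s)=\phi(1)s+O(s^2)$, so
$$\Big|M_\phi-M_v-\phi(1)\int_t^{t'}\bar F\Big|\lesssim\int_{t'}^\infty\rho+\int_t^\infty\rho^2\lesssim(n\log n)^{-\beta}.$$
The last step uses $(1-2\eta)(2-\gamma)>1-\gamma$. With Lemma 2 we obtain
$$\sqrt n\,|E\Delta|\lesssim\sqrt n\,(n\log n)^{-\beta}=\psi_n .$$

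Finally, Lemma 1 gives $\|1-\widehat F(t)\|_2\lesssim\rho(t)$. Therefore $\|V\|_2\lesssim\rho(t)\,t'n^{2\eta}\lesssim n^{-\beta+5\eta}$. Also $M_\phi-M_v\lesssim n^{-\beta+2\eta}$. Thus
$$nE\Delta^2\lesssim n^{1-2\beta+10\eta}=o(\psi_n),$$
because $10\eta<\beta-1/2$. Substitution in (12) completes the proof. ∎

**Proof of Theorem 2:** Let $\mathrm{err}^*=\sup_{\mathcal P}\operatorname{err}_n$. Take $\bar F=\rho$, any $G$ with $G(0)\ge A^{-1}$, and $\varepsilon=(1-A^{-1})/2$. For $u=O(n^{-1/2})$ and large $n$, both $F_u$ and $F_{u,t}$ satisfy the bounds of Assumption 1.

*Full record.* Take $\bar L=\rho^\kappa$, $v_n=Dn^{p/2}$ and $t=t_{v_n}$, where $D$ is a constant. Before division by $\alpha\ge A^{-1}$, the laws $P_{F_u,L}$ and $P_{F_{u,t},L}$ agree on $\{Y\le t\}$. Their distance is therefore at most $K_1/v_n$ for a constant $K_1$. Comparing the coverage under the two laws shows that the left side of (11) is at most $2\,\mathrm{err}^*+K_1n/v_n$. Hence
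$$2\,\mathrm{err}^*\ge(cD^{-\beta}-K_1D^{-1})\,n^{1-p/2}.$$
Since $\beta<1$, the bracket is positive for large $D$.

*Standard record.* Take $v_n=n\log n$, $t=t_{v_n}$ and $\bar L=\min\{1,(\log n)^2\rho^\kappa\}$. For $0\le\theta\le1$ define
$$\bar L^\theta(x)=\bar L(x)\big[\theta+(1-\theta)\min\{1,(t-x)_+\}\big]. \tag{13}$$
For large $n$, $L^\theta$ satisfies the bound of Assumption 1 whenever $\theta\ge\theta_0:=(\log n)^{-2}$. Under $L^0$ no limit exceeds $t$, so
$$P_{F_u,L^0}=P_{F_{u,t},L^0}. \tag{14}$$
We show that accurate coverage within $\mathcal P$ forces accurate coverage under $L^0$, where the SRM is not identified.

Let $F'$ be $F_u$ or $F_{u,t}$, and let $\alpha_\theta$ be the value of $\alpha$ under $(F',G,L^\theta)$. The measure $\alpha_\theta P_{F',L^\theta}$ is affine in $\theta$. Thus
$$P_{F',L^\theta}=(1-\vartheta)P_{F',L^0}+\vartheta P_{F',L^1},\qquad\vartheta=\theta\alpha_1/\alpha_\theta=\theta\{1+o(1)\}.$$
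As $\theta$ runs through $[\theta_0,1]$, $\vartheta$ runs through $[\vartheta_0,1]$ with $\vartheta_0\sim\theta_0$.

With the standard record, the restriction of $\alpha_\theta P_{F',L^\theta}$ to $\{Y\le t-1\}$ does not depend on $\theta$. (This is the step that fails when all limits are recorded.) Since $\rho(t-1)\le e\rho(t)$, we get
$$\|P_{F',L^1}-P_{F',L^0}\|\le\pi:=K_2\,\rho(t)\bar L(t) \tag{15}$$
for a constant $K_2\ge1$. Here $n\pi=K_2\log n$.

Apply Lemma 5 with $k=\lceil e^2K_2\log n\rceil$ and $B=\{M(F')\le U_n\}$. The leading factor is bounded, because $k\sqrt{\vartheta_0}=O(1)$. Also $(en\pi/k)^k\le1/n$. Hence
$$|P^n_{F',L^0}\{M(F')\le U_n\}-a|\lesssim\mathrm{err}^*+n^{-1}.$$
Subtracting these relations for the two choices of $F'$, and using (14), gives
$$P^n_{F_u,L^0}\{M(F_{u,t})\le U_n<M(F_u)\}\lesssim\mathrm{err}^*+n^{-1}. \tag{16}$$

On the other hand,
$$\|P^n_{F,L^{\theta_0}}-P^n_{F,L^0}\|\le n\vartheta_0\pi\to0,$$
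and $(F,G,L^{\theta_0})\in\mathcal P$. So $\sqrt n\{U_n-M(F)\}$ is tight under $P^n_{F,L^0}$. By Lemma 6, the left side of (16) is at least $c\sqrt n(n\log n)^{-\beta}=c\psi_n$ for some $u=O(n^{-1/2})$. Since $n^{-1}=o(\psi_n)$, the theorem follows. ∎

**Proof of Theorem 3:** It suffices to show that, for each rational $s\in(\beta-1/2,1)$ and each positive integer $j$, the set
$$\mathcal E=\{(F,L)\in\mathcal Q:\operatorname{err}_n\le jn^{-s}\text{ for all }n\}$$
is nowhere dense. Suppose instead that its closure contains a ball with centre $(F,L)$.

Both $M$ and the law of the sample, in total variation, are continuous on $\mathcal Q$. So $\operatorname{err}_n$ is continuous at every point where $P(U_n=M_\phi)=0$. At such points of the ball we have $\operatorname{err}_n\le jn^{-s}$.

Choose $b>0$ with $\beta(1+b)-1/2<s$. Put $v_n=n^{1+b}$ and $t=t_{v_n}$, and define $L^\theta$ from the present $L$ by (13). For a small fixed $\varepsilon$ and large $n$, the ball contains $(F_u,L^\theta)$ and $(F_{u,t},L^\theta)$ for all $1-\varepsilon\le\theta\le1$ and $u=O(n^{-1/2})$.

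For fixed $n$, the corresponding observation laws are dominated by one probability measure, namely the average of the eight laws with $u=\pm1/2$ and $\theta\in\{0,1\}$. Under its $n$-fold product, $U_n$ has at most countably many atoms. By strict monotonicity, for all but countably many $u$, neither $M(F_u)$ nor $M(F_{u,t})$ is such an atom. For these $u$ the bound $\operatorname{err}_n\le jn^{-s}$ holds for both loss distributions and all $\theta\in[1-\varepsilon,1]$.

Now (15) holds with $n\pi\lesssim n^{-b}$, and $\vartheta_0\le1-\varepsilon/2$ for large $n$. Lemma 5, with the fixed degree $k=\lceil1/b\rceil$, gives (16) with $jn^{-s}$ in place of $\mathrm{err}^*$. Since $n\pi\to0$, tightness under $P^n_{F,L}$ implies tightness under $P^n_{F,L^0}$. Lemma 6 supplies an interval of values of $u$, so we can avoid the countable exceptional set. We conclude that
$$n^{1/2-\beta(1+b)}\lesssim jn^{-s}+n^{-1}$$
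for all large $n$. This contradicts the choice of $b$. ∎
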